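# A short proof of the outlier detection guarantee for weighted kernel point projection

Claude

*Autonomous unpublished manuscript*

**Abstract** Heinonen, Nyberg and Virta proved that one step of weighted kernel point projection (WKPP) separates a cluster of outliers from the bulk of a sample in any metric space, provided that the squared distance matrix is nearly constant on blocks. Their proof uses the Davis–Kahan theorem and two auxiliary lemmas. We derive the full result from the eigenvalue equation, one Rayleigh quotient and the triangle inequality. The same argument needs fewer assumptions and enlarges the constant in the guarantee from $8^{-1/2}$ to a value that tends to $\sqrt2$ as the number of outliers grows. An example on the real line shows that $\sqrt2$ cannot be exceeded.

**Keywords** Distance matrix · Leading eigenvector · Multidimensional scaling · Outlier detection

**Mathematics Subject Classification** 62H25 · 62G35 · 15A18

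## 1 Introduction

A sample from a metric space is often accessible only through its pairwise distances, and any outliers must then be found from the distance matrix. Heinonen et al. (2025) introduced WKPP for this task. The method embeds the sample by multidimensional scaling and weights each point by a function of its Mahalanobis distance in the embedding. The main theorem on its outlier detection, their Theorem 5, gives a deterministic condition under which every outlier receives a larger weight than every bulk point. Our purpose is to prove this theorem more simply.

Concerning the theorem itself, the original proof is the only one we know. It reduces the claim to a comparison of the entries of a leading eigenvector $\mathbf u$, and shows that block-constant distances produce a rank-one matrix with an explicit eigenvector $\mathbf t$. We keep both of these ideas. It then bounds $\|\mathbf u-\mathbf t\|$ by the theorem of Davis and Kahan (1970), in the form of Yu et al. (2015), and converts the bound into separation by a further lemma. We replace this part by a direct calculation.

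Concerning the technique, reading the entries of an eigenvector from its eigenvalue equation is a standard device, developed much further for random matrices by Eldridge et al. (2018) and Abbe et al. (2020). Little et al. (2018) use entrywise bounds to obtain exact clustering by multidimensional scaling under sub-Gaussian Euclidean noise. Short proofs of rank-one Davis–Kahan bounds are also known. That of Lelarge et al. (2015, Lemma 5), for example, passes through a sign normalization, an angle and a best rank-one approximation. None of these is needed here. What shortens our argument is that the approximating matrix consists of block *means*, so the error contributes exactly zero to the Rayleigh quotient at $\mathbf t$.

This note offers the following.

- A self-contained proof of the outlier detection guarantee that uses no perturbation theorem and no auxiliary lemma.
- From the same proof, a stronger guarantee whose limiting constant is best possible.
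- As a supplement, short proofs of the convergence and kernelization theorems of Heinonen et al. (2025), based on known ideas.

Section 2 contains the statements, Sect. 3 the extremal example and Sect. 4 a comparison with the original argument. All proofs are in Appendix A.

## 2 Weighted kernel point projection

### 2.1 One-step weights

Let $x_1,\dots,x_n$ be points of a metric space with metric $d$, and put

$$
\mathbf D=\{d^2(x_k,x_l)\},\qquad \mathbf H=\mathbf I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \mathbf A=-\tfrac12\mathbf{HDH},
$$

where $\mathbf 1$ is the vector of ones. Let $\lambda$ be the largest eigenvalue of $\mathbf A$ and $\mathbf u$ any corresponding unit eigenvector. Fix a strictly increasing function $g:[0,\infty)\to[0,\infty)$. With embedding dimension one and a single iteration, Algorithm 1 of Heinonen et al. (2025) produces the weights

$$
w_k=\frac{g(b_k)}{\sum_l g(b_l)},\qquad b_k=\frac{n(\mathbf{Hu})_k^2}{\mathbf u^\top\mathbf{Hu}}. \tag{1}
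$$

### 2.2 Outlier detection guarantee

Write $n=n_1+n_2$ with $n_1>n_2\ge1$. The first $n_1$ points form the bulk and the remaining $n_2$ are the outliers. This divides $\mathbf D$ into four blocks. Let $\bar d_{11}$, $\bar d_{12}=\bar d_{21}$ and $\bar d_{22}$ be the means of their entries, diagonal entries included. Let $\tilde{\mathbf D}$ be the matrix obtained by replacing each entry of $\mathbf D$ with the mean of its block. Set

$$
\Delta=\bar d_{12}-\frac{\bar d_{11}+\bar d_{22}}2,\qquad \gamma=\frac{n_1-n_2}{\sqrt{nn_1n_2}}.
$$

Since $n_1-n_2<\sqrt{nn_1}$, we have $0<\gamma<n_2^{-1/2}\le1$. For $C>0$, consider the condition

$$
\frac{\|\mathbf D-\tilde{\mathbf D}\|_{\rm op}}{\Delta}\le C\,\frac{n_1^{1/2}n_2^{1/2}(n_1-n_2)}{n^{3/2}}, \tag{2}
$$

where $\|\cdot\|_{\rm op}$ is the operator norm induced by the Euclidean norm $\|\cdot\|$.

**Theorem 1** (Heinonen et al. 2025, Theorem 5) *Suppose that $\bar d_{11},\bar d_{12},\bar d_{22}>0$, that $\bar d_{12}>\max\{\bar d_{11},\bar d_{22}\}$ and that (2) holds with $C=8^{-1/2}$. Then*

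$$
\max\{w_1,\dots,w_{n_1}\}<\min\{w_{n_1+1},\dots,w_n\}. \tag{3}
$$

Our proof gives the following statement with no extra work.

**Theorem 2** *Suppose that $\Delta>0$ and that (2) holds with some $C<2/(\sqrt2+\gamma)$. Then (3) holds.*

Theorem 1 is a special case, because its assumptions imply $\Delta>0$ and because $8^{-1/2}<2/3<2/(\sqrt2+\gamma)$. The constant $8^{-1/2}\approx0.35$ can thus always be replaced by $2/(\sqrt2+1)\approx0.83$, and by any number below $\sqrt2$ once $n_2$ is large. Theorem 2 also covers a single outlier and a point mass of outliers, which Theorem 1 excludes because they have $\bar d_{22}=0$.

### 2.3 Convergence and kernelization

The two results of this subsection are independent of Theorems 1 and 2. Let $\mathbf U\in\mathbb R^{n\times p}$ have orthonormal columns and rows $\mathbf v_1^\top,\dots,\mathbf v_n^\top$, and let $\delta>0$. The regularized, uncentered weight update sends a probability vector $\mathbf w$ to $f(\mathbf w)$, where

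$$
f_k(\mathbf w)=\frac{\mathbf v_k^\top\mathbf S(\mathbf w)^{-1}\mathbf v_k}{\operatorname{tr}\{\mathbf S(\mathbf w)^{-1}\}},\qquad \mathbf S(\mathbf w)=\sum_l w_l\mathbf v_l\mathbf v_l^\top+\delta\mathbf I .
$$

**Theorem 3** (Heinonen et al. 2025, Theorem 7) *With $M=\max_k\|\mathbf v_k\|^2$, all probability vectors $\mathbf w,\mathbf w'$ satisfy*

$$
\|f(\mathbf w)-f(\mathbf w')\|_1\le\frac{2M}{\delta}\|\mathbf w-\mathbf w'\|_1 .
$$

The original proof uses Schatten norms and von Neumann's trace inequality. Ours compares the two scatter matrices in the positive semidefinite order. This idea comes from the Lewis weight iteration of Cohen and Peng (2015); see also Jambulapati et al. (2023, Sect. 2.1).

**Theorem 4** (Heinonen et al. 2025, Theorem 1) *A statistic $T$ on $\mathbb R^{n\times p}$ is a function of $\mathbf{HXX}^\top\mathbf H$ if and only if $T(\mathbf{XV}+\mathbf 1\mathbf b^\top)=T(\mathbf X)$ for every $\mathbf X$, every orthogonal $\mathbf V$ and every $\mathbf b\in\mathbb R^p$.*

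We claim no novelty for our proof of Theorem 4. It is the classical argument that a Gram matrix determines its vectors up to an isometry (compare Horn and Johnson 2013, Theorem 7.3.11). Warmuth et al. (2012) gave a related characterization of kernelizable learning algorithms by orthogonal invariance.

## 3 Example

Let $m\ge2$, $n_1=m+1$, $n_2=m$ and $h=1/(4m-2)$. On the real line, consider the sample

$$
\underbrace{-h,\,0,\dots,0}_{\text{bulk}},\qquad\underbrace{1,\dots,1,\,1-h}_{\text{outliers}}. \tag{4}
$$

The shift $h$ is chosen so that the first and last points are equally far from the sample mean.

**Proposition 1** *Fix $C>\sqrt2$. For all large $m$, the sample (4) satisfies (2) and the assumptions of Theorem 1 on the block means, but $w_1=w_n$.*

Hence $\sqrt2$, four times the original constant, is the supremum of the constants $C$ for which the guarantee holds for all sufficiently large $n_2$ and all $n_1>n_2$.

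## 4 Discussion

The two proofs of Theorem 1 compare as follows.

| Task | Heinonen et al. (2025) | This note |
|---|---|---|
| Find the rank-one part | Indefinite factorization of $\tilde{\mathbf D}$ (their Lemma 3) | One identity for $\tilde{\mathbf D}$ |
| Show that $\lambda>0$ | Separate trace argument | The Rayleigh quotient (6) |
| Locate $\mathbf u$ | Davis–Kahan theorem and a choice of sign | Divide the eigenvalue equation by $\lambda$ |
| Compare the entries | Analysis of squared intervals (their Lemma 2) | The triangle inequality in (8) |

The only spectral fact we use is that the largest eigenvalue of a symmetric matrix is at least every Rayleigh quotient. No other eigenvalue of $\mathbf A$ enters, and the distance $\|\mathbf u-\mathbf t\|$ is never estimated.

Like the original theorem, our guarantee concerns one iteration in one embedding dimension. The example has nearly equal group sizes, so it does not determine the best constant for a fixed proportion of outliers below one half.

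## Appendix A: Proofs

**Proof of Theorems 1 and 2** As noted in Sect. 2.2, it suffices to prove Theorem 2. Let $\mathbf y\in\{0,1\}^n$ be the indicator vector of the outliers. The unit vector $\mathbf t=\sqrt{n/(n_1n_2)}\,\mathbf{Hy}$ has entries

$$
t_i=-\frac{n_2}{\sqrt{nn_1n_2}}\quad(i\le n_1),\qquad t_j=\frac{n_1}{\sqrt{nn_1n_2}}\quad(j>n_1),
$$

so $|t_j|-|t_i|=\gamma$. Checking each block shows that

$$
\tilde{\mathbf D}=\bar d_{11}\mathbf 1\mathbf 1^\top+(\bar d_{12}-\bar d_{11})(\mathbf y\mathbf 1^\top+\mathbf 1\mathbf y^\top)-2\Delta\,\mathbf y\mathbf y^\top .
$$

As $\mathbf{H1}=\mathbf 0$, it follows that

$$
\mathbf A=\phi\,\mathbf t\mathbf t^\top+\mathbf E,\qquad \phi=\frac{n_1n_2\Delta}{n},\qquad \mathbf E=-\tfrac12\mathbf H(\mathbf D-\tilde{\mathbf D})\mathbf H. \tag{5}
$$

Condition (2) reads $\|\mathbf D-\tilde{\mathbf D}\|_{\rm op}\le C\gamma\phi$. Since $\mathbf H$ is an orthogonal projection, $\|\mathbf E\|_{\rm op}\le\eta\phi$ with $\eta=C\gamma/2$.

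Every block of $\mathbf D-\tilde{\mathbf D}$ sums to zero, and $\mathbf{Ht}=\mathbf t$ is constant on each group. Therefore $\mathbf t^\top\mathbf{Et}=0$, and

$$
\lambda\ge\mathbf t^\top\mathbf{At}=\phi>0. \tag{6}
$$

Dividing $\lambda\mathbf u=\mathbf{Au}$ by $\lambda$ and using (5) gives, for some scalar $c$,

$$
\mathbf u=c\,\mathbf t+\mathbf r,\qquad \mathbf r=\mathbf{Eu}/\lambda,\qquad \|\mathbf r\|\le\eta. \tag{7}
$$

Both $\mathbf u$ and $\mathbf t$ are unit vectors, so $|c|\ge1-\eta$. For $i\le n_1<j$ we have $|r_i|+|r_j|\le\sqrt2\,\|\mathbf r\|$, and hence

$$
|u_j|-|u_i|\;\ge\;|c|\gamma-|r_i|-|r_j|\;\ge\;(1-\eta)\gamma-\sqrt2\,\eta\;=\;\gamma\Bigl\{1-\frac C2(\sqrt2+\gamma)\Bigr\}\;>\;0. \tag{8}
$$

Finally, $\mathbf u=\mathbf{Au}/\lambda$ satisfies $\mathbf{Hu}=\mathbf u$, so $b_k=nu_k^2$ in (1). Thus $g(b_j)>g(b_i)\ge0$, which gives $w_j>w_i$. □

**Proof of Theorem 3** Write $\mathbf S=\mathbf S(\mathbf w)$, $\mathbf S'=\mathbf S(\mathbf w')$ and $\kappa=M\|\mathbf w-\mathbf w'\|_1/(2\delta)$. The positive entries of a difference of two probability vectors sum to half of its $\ell_1$-norm. Hence, in the positive semidefinite order,

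$$
\mathbf S-\mathbf S'\preceq M\sum_l(w_l-w_l')_+\,\mathbf I=\kappa\delta\,\mathbf I\preceq\kappa\,\mathbf S'.
$$

So $\mathbf S\preceq(1+\kappa)\mathbf S'$ and, by symmetry, $\mathbf S'\preceq(1+\kappa)\mathbf S$. Inversion reverses this order, since $\mathbf v^\top\mathbf S^{-1}\mathbf v=\max_{\mathbf a}(2\mathbf a^\top\mathbf v-\mathbf a^\top\mathbf{Sa})$. The numerator and the denominator of $f_k$ therefore each change by a factor of at most $1+\kappa$, and

$$
f_k(\mathbf w')\ge(1+\kappa)^{-2}f_k(\mathbf w)\ge(1-2\kappa)f_k(\mathbf w).
$$

Because $\mathbf U^\top\mathbf U=\mathbf I$, both $f(\mathbf w)$ and $f(\mathbf w')$ are probability vectors. Consequently,

$$
\|f(\mathbf w)-f(\mathbf w')\|_1=2\sum_k\{f_k(\mathbf w)-f_k(\mathbf w')\}_+\le4\kappa,
$$

which is the claim. □

**Proof of Theorem 4** Necessity follows from $\mathbf H(\mathbf{XV}+\mathbf 1\mathbf b^\top)=\mathbf{HXV}$. For sufficiency, suppose that $\mathbf{HXX}^\top\mathbf H=\mathbf{HYY}^\top\mathbf H$. Then $\|\mathbf a^\top\mathbf{HX}\|=\|\mathbf a^\top\mathbf{HY}\|$ for all $\mathbf a\in\mathbb R^n$, so $\mathbf a^\top\mathbf{HX}\mapsto\mathbf a^\top\mathbf{HY}$ is a well-defined linear isometry between the two row spaces. Matching orthonormal bases of their orthogonal complements extends it to an orthogonal matrix $\mathbf V$ with $\mathbf{HY}=\mathbf{HXV}$. The columns of $\mathbf Y-\mathbf{XV}$ are then constant, so $\mathbf Y=\mathbf{XV}+\mathbf 1\mathbf b^\top$ for some $\mathbf b$. Invariance gives $T(\mathbf Y)=T(\mathbf X)$. □

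**Proof of Proposition 1** Let $\mathbf y$ be the indicator vector of the outliers and $\mathbf s$ that of $\{1,n\}$. The sample is $\mathbf x=\mathbf y-h\mathbf s$, and its mean is $(m-2h)/(2m+1)=1/2-h$. The first and last entries of $\mathbf{Hx}$ are therefore $-1/2$ and $1/2$. On the real line $\mathbf A=(\mathbf{Hx})(\mathbf{Hx})^\top$, so $\mathbf u$ is proportional to $\mathbf{Hx}$ and $w_1=w_n$.

We have $0<\bar d_{11},\bar d_{22}\le h^2<(1-h)^2\le\bar d_{12}$. Thus the assumptions on the block means hold, and $\Delta\ge1-2h$.

To check (2), expand

$$
D_{kl}=(y_k-y_l)^2+2hB_{kl}+h^2F_{kl},\qquad B_{kl}=-(y_k-y_l)(s_k-s_l),\quad F_{kl}=(s_k-s_l)^2 .
$$

The first term is constant on blocks. With a tilde again denoting block averaging,

$$
\mathbf D-\tilde{\mathbf D}=2h(\mathbf B-\tilde{\mathbf B})+h^2(\mathbf F-\tilde{\mathbf F}).
$$

The symmetric matrix $\mathbf B$ has entries $+1$ between point $1$ and the $m-1$ unshifted outliers, entries $-1$ between point $n$ and the $m$ unshifted bulk points, and zeros elsewhere. These two parts act on disjoint sets of coordinates and have norms $\sqrt{m-1}$ and $\sqrt m$, so $\|\mathbf B\|_{\rm op}=\sqrt m$.

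The diagonal blocks of $\mathbf B$ vanish and each off-diagonal block sums to $-1$, so $\|\tilde{\mathbf B}\|_{\rm op}=\{m(m+1)\}^{-1/2}\le1$. The entries of $\mathbf F-\tilde{\mathbf F}$ lie in $[-1,1]$, so its norm is at most $n$. Hence, as $m\to\infty$,

$$
\frac{\|\mathbf D-\tilde{\mathbf D}\|_{\rm op}}{\Delta}\le\frac{2h(\sqrt m+1)+h^2n}{1-2h}=\frac{1+o(1)}{2\sqrt m}.
$$

The right-hand side of (2) equals

$$
C\,\frac{\sqrt{m(m+1)}}{(2m+1)^{3/2}}=\frac{C}{\sqrt2}\cdot\frac{1+o(1)}{2\sqrt m}.
$$

Since $C>\sqrt2$, condition (2) holds for all large $m$. □

## References

Abbe E, Fan J, Wang K, Zhong Y (2020) Entrywise eigenvector analysis of random matrices with low expected rank. Ann Stat 48(3):1452–1474

Cohen MB, Peng R (2015) $\ell_p$ row sampling by Lewis weights. In: Proceedings of the 47th ACM symposium on theory of computing, pp. 183–192

Davis C, Kahan WM (1970) The rotation of eigenvectors by a perturbation. III. SIAM J Numer Anal 7(1):1–46

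Eldridge J, Belkin M, Wang Y (2018) Unperturbed: spectral analysis beyond Davis–Kahan. In: Proceedings of the international conference on algorithmic learning theory

Heinonen L, Nyberg H, Virta J (2025) Weighted embedding and outlier detection of metric space data. Adv Data Anal Classif. https://doi.org/10.1007/s11634-025-00627-8

Horn RA, Johnson CR (2013) Matrix analysis, 2nd edn. Cambridge University Press, Cambridge

Jambulapati A, Lee JR, Liu YP, Sidford A (2023) Sparsifying generalized linear models. arXiv:2311.18145

Lelarge M, Massoulié L, Xu J (2015) Reconstruction in the labeled stochastic block model. arXiv:1502.03365

Little A, Xie Y, Sun Q (2018) Exact cluster recovery via classical multidimensional scaling. arXiv:1812.11954

Warmuth MK, Kotłowski W, Zhou S (2012) Kernelization of matrix updates, when and how? In: Proceedings of the international conference on algorithmic learning theory. https://doi.org/10.1007/978-3-642-34106-9_28

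Yu Y, Wang T, Samworth RJ (2015) A useful variant of the Davis–Kahan theorem for statisticians. Biometrika 102(2):315–323
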